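# Global convergence of the unmodified BFGS method with a two-sided nonmonotone line search for nonconvex unconstrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BFGS method can fail on nonconvex functions under Wolfe and exact line searches, and the usual remedies alter or skip the update. We show that it is enough to change the line search, provided that the search may be nonmonotone and may return a negative stepsize. With the new search, the standard update is made at every iteration, and $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$ for every continuously differentiable function whose initial level set is bounded and whose gradient is Lipschitz continuous on that set. The same holds for the convex Broyden class with parameter bounded away from the DFP value. If the BFGS iterates converge to a point where the Hessian is positive definite and Hölder continuous, then the unit stepsize is eventually accepted and the convergence is superlinear.

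*MSC:* 90C30; 90C53; 65K05

*Keywords:* Nonmonotone line search; BFGS method; Nonconvex minimization; Global convergence

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f:R^n\to R$ has a continuous gradient $g$ and need not be convex. Write $g_k=g(x_k)$. From a point $x_0$ and a symmetric positive definite matrix $B_0$, the BFGS method generates

$$B_kd_k+g_k=0,\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}, \tag{1.3}$$

where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We call the method *unmodified* if (1.2) and (1.3) are used at every iteration, with $\alpha_k\ne0$ and $y_k^Ts_k>0$. Only the stepsize is then free. It is usually a positive number satisfying the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k, \tag{1.4}$$

where $0<\delta_1<\sigma<1$.

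For convex functions, Powell [15] proved global convergence under (1.4). Byrd, Nocedal and Yuan [2] extended his theorem to the convex Broyden class without the DFP method. Han and Liu [9] extended it to a nonmonotone search of the type introduced by Grippo, Lampariello and Lucidi [6], in which $f(x_k)$ in (1.4) is replaced by $\max_{0\le j\le M}f(x_{k-j})$.

Without convexity these results fail. Dai [3,4] and Mascarenhas [13] gave counterexamples for Wolfe and exact searches, and Diao [5] recently gave one for every pair of Wolfe constants. In another example of Mascarenhas [14], the level sets are bounded, $f$ is convex along every search line, and the unit step is always the exact line minimizer. Positive results for exact searches are known when $n=2$ and the first local minimizer is taken [16], or when the iterates are assumed to converge [17].

Methods for general nonconvex functions have therefore changed the iteration itself. Li and Fukushima replaced $y_k$ by a shifted vector in the MBFGS method [11], and skipped some updates in the cautious method [12]. A recent variant is given in [18]. Zhou and Zhang [20] concluded from the counterexamples that a nonmonotone search cannot rescue the standard update. They proved instead that the MBFGS method converges under the rule

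$$f(x_{k+1})\le\max_{0\le j\le M}f(x_{k-j})+\delta_1g_k^Ts_k-\delta_2\|s_k\|^2, \tag{1.5}$$

whose last term forces $s_k\to0$.

The counterexamples, however, concern particular line searches. They leave open whether some other search makes the unmodified method converge. Grippo and Lucidi [8] found such a search for the Polak–Ribière method. The modified weak Wolfe–Powell conditions of Yuan, Wei and Lu [19] have this aim for BFGS. They accept every exact step that passes the Armijo test, so for a small Armijo constant they do not exclude the example in [14]. To our knowledge, no line search has been shown to make the unmodified method converge for all functions with a bounded level set and a Lipschitz gradient.

We give such a line search. It keeps the quadratic term of (1.5), and it applies the Wolfe conditions to $f$ minus a small weight that is convex on a ball containing the iterates. It needs neither the Lipschitz constant nor the size of the level set. It departs from the usual search in two ways, both limited by a tolerance $\tau>0$ that may be arbitrarily small:

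- The function value may rise, but never by more than $\tau$ above any earlier value.
- The stepsize may be negative, but only when the cosine of the angle between $d_k$ and $-g_k$ is less than $\tau$.

Stepsizes of either sign with a quadratic decrease term are familiar from derivative-free searches [7], and summable increases were used in [10]. The new ingredients are the use of the weight and an inequality for the unmodified update (Lemma 3.1).

Section 2 presents the algorithm. We prove global convergence in Section 3 and superlinear convergence in Section 4.

## 2. Algorithm

The term $-\delta_2\|s_k\|^2$ excludes cycles with long steps. But a short step along a flat or concave part of $f$ has $y_k^Ts_k\le0$, and then (1.3) cannot be used. We resolve this conflict by searching on $f-\mu h$, where $h$ is strongly convex near the iterates and $\mu>0$ is small. At a line minimizer of $f-\mu h$, the function $f$ curves upward at least as much as $\mu h$. Since $d_k$ need not be a descent direction for $f-\mu h$, both signs of $\alpha_k$ are allowed.

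Let $E(t)=e^t$ for $t\le0$ and $E(t)=2-e^{-t}$ for $t>0$. For $\kappa,R>0$, define

$$h(x)=E\Big(\frac{\kappa^2}{2}\big(\|x-x_0\|^2-R^2\big)\Big),\qquad D=\{x:\|x-x_0\|\le R\},\qquad \lambda=\kappa^2e^{-\kappa^2R^2/2}. \tag{2.1}$$

The function $h$ is continuously differentiable on $R^n$, and

$$0<h(x)<2,\qquad \|\nabla h(x)\|\le\kappa^2\|x-x_0\|. \tag{2.2}$$

Its restriction to $D$ is smooth, with $h\le1$ and $\nabla h(x)=\kappa^2h(x)(x-x_0)$. For $x\in D$ and $s\in R^n$, the arithmetic–geometric mean inequality gives

$$s^T\nabla^2h(x)s=h(x)\Big(\kappa^2\|s\|^2+\kappa^4\big((x-x_0)^Ts\big)^2\Big)\ge\max\big\{\lambda\|s\|^2,\ 2\kappa\|s\|\,|\nabla h(x)^Ts|\big\}. \tag{2.3}$$

Thus, along every line in $D$, the curvature of $h$ is at least $2\kappa$ times its slope. A quadratic weight lacks this property when $\kappa$ is large. Exponentials are used for a similar purpose in Hopf's boundary lemma and in Carleman estimates.

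The algorithm runs in stages, numbered by $j$. It maintains a gradient target $\varepsilon$, a radius $R$ and an estimate $\Lambda$ of the Lipschitz constant. It stops if some $g_k$ is zero, and we assume below that this does not happen.

**Algorithm 2.1** (*BFGS Method with Two-Sided Nonmonotone Line Search*).

Step 1: Choose $x_0$, a symmetric positive definite $B_0$, $\delta_1\in(0,\frac12)$, $\sigma\in(\delta_1,1)$ and $\tau>0$. Compute $x_1$ and $B_1$ by (1.2)–(1.4) with $\alpha_0>0$. Set $\varepsilon:=\|g_1\|/2$, $R:=2\|s_0\|$, $\Lambda:=\|y_0\|/\|s_0\|$, $k:=1$ and $j:=0$.

Step 2: Begin a new stage. Set $j:=j+1$, $\tau_j:=2^{-j}\tau$ and $\kappa:=2\Lambda/\varepsilon$. Define $h$, $D$ and $\lambda$ by (2.1), and set

$$\eta:=\min\Big\{\tau_j,\ \frac{\tau_j\varepsilon}{\kappa^2R},\ \frac{f(x_0)-f(x_k)}{2}\Big\},\qquad \mu:=\frac\eta2,\qquad \delta_2:=\frac{\eta\lambda}{8}. \tag{2.4}$$

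Step 3: Solve $B_kd_k+g_k=0$. If $(g_k-\mu\nabla h(x_k))^Td_k=0$, set $\mu:=(\mu+\eta)/2$. Let $F:=f-\mu h$.

Step 4: Find a real number $\alpha_k$ such that $s=\alpha_kd_k$ satisfies

$$\nabla F(x_k)^Ts<0, \tag{2.5}$$

$$F(x_k+s)\le F(x_k)+\delta_1\nabla F(x_k)^Ts-\delta_2\|s\|^2, \tag{2.6}$$

$$\nabla F(x_k+s)^Ts\ge\sigma\nabla F(x_k)^Ts-2\delta_2\|s\|^2. \tag{2.7}$$

Take $\alpha_k=1$ if it qualifies. If $x_k+s\notin D$, discard this trial point, set $R:=2R$ and go to Step 2.

Step 5: Set $x_{k+1}:=x_k+\alpha_kd_k$ and compute $B_{k+1}$ by (1.3).

Step 6: If $\|y_k\|>\Lambda\|s_k\|$, set $\Lambda:=2\Lambda$. If $\|g_{k+1}\|\le\varepsilon$, set $\varepsilon:=\|g_{k+1}\|/2$. Set $k:=k+1$. Go to Step 2 if $\Lambda$ or $\varepsilon$ has just changed, and to Step 3 otherwise.

**Remark 1.** The function $F$ serves only to select $\alpha_k$. The direction and the update use the gradient of $f$, and a new stage does not reset $B_k$. The change of $\mu$ in Step 3 only breaks a tie. Within a stage, $\mu$ is nondecreasing and stays in $[\eta/2,\eta)$.

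**Remark 2.** Fix $\bar\phi\in[0,1)$ and let $\chi=(1+\bar\phi)/(1-\bar\phi)$. The *Broyden variant* of Algorithm 2.1 sets $\kappa:=2\chi\Lambda/\varepsilon$ in Step 2 and uses the update

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T,\qquad v_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}, \tag{2.8}$$

with any $\phi_k\in[0,\bar\phi]$. The BFGS method is the case $\bar\phi=0$. The update satisfies $B_{k+1}s_k=y_k$, and it preserves positive definiteness when $y_k^Ts_k>0$. All results of Sections 2 and 3 cover this variant.

**Proposition 2.1.** *Suppose that $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded. Then Algorithm 2.1 is well defined, its iterates lie in $\Omega$, and $R$ is doubled only finitely often. Every accepted step with $k\ge1$ satisfies*

$$y_k^Ts_k\ge(1-\sigma)|\nabla F(x_k)^Ts_k|+\frac\mu2q_k,\qquad q_k:=\big(\nabla h(x_{k+1})-\nabla h(x_k)\big)^Ts_k\ge\lambda\|s_k\|^2. \tag{2.9}$$

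**Proof.** Since $\Omega$ is compact, $f$ is bounded below. Hence Step 1 can be carried out, and it gives $f(x_1)<f(x_0)$ and a positive definite $B_1$. We proceed by induction. Suppose that $B_k$ is positive definite, that $x_k\in D$, and that $f(x_i)<f(x_0)$ for $1\le i\le k$. In particular, $\eta>0$.

Since $g_k^Td_k<0$, the equation $g_k^Td_k=\mu\nabla h(x_k)^Td_k$ holds for at most one $\mu$. So $\nabla F(x_k)^Td_k\ne0$ after Step 3. Choose $d=\pm d_k$ with $\nabla F(x_k)^Td<0$, and put

$$\Phi(t)=F(x_k+td)+\delta_2t^2\|d\|^2.$$

This function is continuously differentiable and bounded below, and $\Phi'(0)<0$. For $s=td$ with $t>0$, conditions (2.6) and (2.7) read

$$\Phi(t)\le\Phi(0)+\delta_1t\Phi'(0),\qquad \Phi'(t)\ge\sigma\Phi'(0).$$

The usual doubling and bisection procedure, started at $t=1$, finds such a $t$ in finitely many trials. Indeed, the doubling ends because $\Phi$ is bounded below. The bisection keeps an interval whose right end violates the first inequality, and whose left end satisfies the first and violates the second. If these intervals shrank to a point $t^*$, we would have $\delta_1\Phi'(0)\le\Phi'(t^*)\le\sigma\Phi'(0)$, which is impossible.

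During a stage, the value of $f-\mu h$ at the current iterate never increases. This follows from (2.6), since $h>0$ and $\mu$ is nondecreasing. Let $x_i$ be an iterate of the stage, possibly its starting point, and let $\bar x$ be a later point returned by Step 4 in that stage. Then

$$f(\bar x)<f(x_i)+\eta h(\bar x). \tag{2.10}$$

Taking $x_i$ to be the starting point, we obtain $f(\bar x)<f(x_0)$ from (2.2) and (2.4). Thus $\bar x\in\Omega$, whether it is accepted or discarded. A discard therefore implies $R<\operatorname{diam}\Omega$, so there are only finitely many discards.

For an accepted step, the segment $[x_k,x_{k+1}]$ lies in $D$, and (2.3) gives $q_k\ge\lambda\|s_k\|^2$. By (2.5) and (2.7),

$$y_k^Ts_k-\mu q_k\ge(1-\sigma)|\nabla F(x_k)^Ts_k|-2\delta_2\|s_k\|^2.$$

Since $2\delta_2=\eta\lambda/4\le\mu\lambda/2$, this yields (2.9). Hence $y_k^Ts_k>0$ and $B_{k+1}$ is positive definite, which completes the induction. □

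Let $\theta_k$ be the angle between $d_k$ and $-g_k$. The next result bounds the departure from an ordinary Wolfe search.

**Proposition 2.2.** *Suppose that $\Omega$ is bounded and that $x_{k+1}$ is produced in stage $j$. Then:*

(1) *$f(x_l)\le f(x_k)+2\tau_j\le f(x_k)+\tau$ for all $l>k$.*

(2) *If $\cos\theta_k\ge\tau_j$, then $\alpha_k>0$.*

(3) *If $\cos\theta_k\ge4\tau_j/\delta_1$, then $\alpha_k>0$ and (1.4) holds with $\delta_1/2$ and $(1+\sigma)/2$ in place of $\delta_1$ and $\sigma$.*

**Proof.** By (2.10) and the bound $h\le1$ on $D$, the increase of $f$ between two iterates of stage $i$ is at most $\tau_i$. Summing over $i\ge j$ gives (1).

Steps 1 and 6 ensure that $\varepsilon<\|g_k\|$ at iteration $k$. By (2.2) and (2.4),

$$\mu\|\nabla h(x)\|\le\tau_j\varepsilon<\tau_j\|g_k\|,\qquad x\in D.$$

If $\cos\theta_k\ge\tau_j$, it follows that $\nabla F(x_k)^Td_k<0$, and (2.5) gives (2).

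Under the hypothesis of (3), both $\mu|h(x_{k+1})-h(x_k)|$ and $\mu|\nabla h(x_k)^Ts_k|$ are at most $\frac{\delta_1}{4}|g_k^Ts_k|$. Then (2.6) and (2.9) give

$$f(x_{k+1})\le f(x_k)+\frac{\delta_1}{2}g_k^Ts_k,\qquad y_k^Ts_k\ge\frac{1-\sigma}{2}|g_k^Ts_k|. \tag{2.11}$$

This proves (3). □

## 3. Global convergence

The following conditions are implied by those used for the MBFGS method in [20].

**Assumption A.** (1) The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

(2) There is a constant $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

Our first lemma concerns the update alone and allows stepsizes of either sign. For BFGS it says roughly that, if the steps vanish and the gradient does not, then $s_k$ cannot remain more nearly orthogonal to $g_k$ than to $y_k$. The proof starts from the trace and determinant relations of [15,2]. The additional observation is that the logarithm of $(g_k^TB_k^{-1}g_k)\det B_k$ can decrease only slowly when the steps are short.

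**Lemma 3.1.** *Let $B_0$ be symmetric positive definite, and let $\{g_k\}$ be a bounded sequence of nonzero vectors. Let $s_k=-\alpha_kB_k^{-1}g_k$ with $\alpha_k\ne0$, let $y_k=g_{k+1}-g_k$, and let $B_{k+1}$ be given by (2.8) with $\phi_k\in[0,\bar\phi]$. Suppose that $s_k\to0$ and that, for some constants $m,L>0$,*

$$y_k^Ts_k\ge m\|s_k\|^2,\qquad \|y_k\|\le L\|s_k\|\qquad\text{for all }k. \tag{3.1}$$

*Then*

$$\liminf_{k\to\infty}\|g_k\|\le\chi\limsup_{k\to\infty}\frac{\|y_k\|\,|g_k^Ts_k|}{y_k^Ts_k}. \tag{3.2}$$

**Proof.** Put

$$Y_k=y_k^Ts_k,\qquad \gamma_k=g_k^TB_k^{-1}g_k,\qquad c_k=\frac{Y_k}{(g_k^Ts_k)^2},\qquad r_k=c_k\gamma_{k+1}.$$

These numbers are positive, and $Y_k\to0$. By (3.1), $\|y_k\|^2/Y_k\le C:=L^2/m$.

For either sign of $\alpha_k$, we have $s_k^TB_ks_k=(g_k^Ts_k)^2/\gamma_k$ and $B_ks_k/(s_k^TB_ks_k)=g_k/(g_k^Ts_k)$. Hence (2.8) becomes

$$B_{k+1}=B_k-\frac{g_kg_k^T-\phi_kz_kz_k^T}{\gamma_k}+\frac{y_ky_k^T}{Y_k},\qquad z_k=g_k-\frac{g_k^Ts_k}{Y_k}y_k. \tag{3.3}$$

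Suppose that (3.2) fails. After dropping finitely many indices, we can find $a>0$ and $t>\chi a$ such that

$$\|g_k\|\ge t,\qquad \|y_k\|\,|g_k^Ts_k|\le aY_k\qquad\text{for all }k\ge0. \tag{3.4}$$

*The trace.* By (3.4), $\|z_k\|\le\|g_k\|+a$. Therefore

$$\|g_k\|^2-\phi_k\|z_k\|^2-a^2\ge(\|g_k\|+a)\big[(1-\bar\phi)\|g_k\|-(1+\bar\phi)a\big].$$

The right side is bounded below by a positive constant, because $t>\chi a$. So there is $b>a$ with $\|g_k\|^2-\phi_k\|z_k\|^2\ge b^2$ for all $k$. Taking traces in (3.3) and summing, we get

$$\operatorname{tr}B_{N+1}+b^2\sum_{k=0}^{N}\frac1{\gamma_k}\le\operatorname{tr}B_0+\sum_{k=0}^{N}\frac{\|y_k\|^2}{Y_k}. \tag{3.5}$$

In particular,

$$\operatorname{tr}B_N=O(N),\qquad \sum_{k=0}^N\frac1{\gamma_k}=O(N). \tag{3.6}$$

*The determinant.* The BFGS matrix (1.3) has determinant $(Y_k/s_k^TB_ks_k)\det B_k=c_k\gamma_k\det B_k$. The last term of (2.8) is positive semidefinite, so it cannot lower the determinant. Thus $J_k:=\gamma_k\det B_k$ satisfies $J_{k+1}\ge r_kJ_k$.

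The number $\gamma_N$ is at most $\|g_N\|^2$ divided by the least eigenvalue of $B_N$. Hence $J_N\le\|g_N\|^2(\operatorname{tr}B_N)^{n-1}$. By (3.6), there is a constant $C_1$ such that

$$\sum_{k=0}^{N-1}\ln r_k\le\ln\frac{J_N}{J_0}\le C_1\ln N\qquad\text{for all }N\ge2. \tag{3.7}$$

*The effect of short steps.* The Cauchy–Schwarz inequality and the equation $B_{k+1}s_k=y_k$ give $(g_{k+1}^Ts_k)^2\le\gamma_{k+1}Y_k$. Since $g_k^Ts_k=g_{k+1}^Ts_k-Y_k$, we obtain

$$r_k^{-1/2}=\frac{|g_k^Ts_k|}{\sqrt{\gamma_{k+1}Y_k}}\le1+\sqrt{\frac{Y_k}{\gamma_{k+1}}}.$$

Consequently $-\ln r_k\le2\sqrt{Y_k/\gamma_{k+1}}$. Write $u^+=\max\{u,0\}$, so that $u^+=u+(-u)^+$. From (3.6), (3.7) and $Y_k\to0$, it follows that

$$\sum_{k=0}^{N-1}(\ln r_k)^+\le C_1\ln N+2\Big(\sum_{k=0}^{N-1}Y_k\Big)^{1/2}\Big(\sum_{k=1}^{N}\frac1{\gamma_k}\Big)^{1/2}=o(N). \tag{3.8}$$

*The contradiction.* Let $w_k=\min\{c_k,\,C/a^2\}$. Since $c_k\ge m/\|g_k\|^2$ and $\{g_k\}$ is bounded, $\inf_kw_k>0$. By (3.4), $\|y_k\|^2/Y_k\le a^2c_k$, and hence

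$$\frac{\|y_k\|^2}{Y_k}\le a^2w_k.$$

On the other hand, the inequality $1/r\ge1-\ln r$ gives

$$\frac1{\gamma_{k+1}}=\frac{c_k}{r_k}\ge\frac{w_k}{r_k}\ge w_k-\frac{C}{a^2}(\ln r_k)^+.$$

We insert these two bounds into (3.5) and use (3.8). The result is

$$(b^2-a^2)\sum_{k=0}^{N-1}w_k\le\operatorname{tr}B_0+C+\frac{b^2C}{a^2}\sum_{k=0}^{N-1}(\ln r_k)^+=o(N).$$

The left side grows at least linearly in $N$. This contradiction proves (3.2). □

The weight $h$ was chosen to make the right side of (3.2) smaller than the current target $\varepsilon$.

**Lemma 3.2.** *Under Assumption A, every stage of Algorithm 2.1 ends after finitely many iterations.*

**Proof.** Suppose that some stage never ends, and consider only its iterations. Then $\varepsilon$, $\Lambda$, $\kappa$, $\eta$, $\delta_2$, $h$ and $D$ are fixed. Write $\mu_k$ and $F_k$ for the values of $\mu$ and $F$ used at iteration $k$. By Steps 4 and 6,

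$$x_k\in D,\qquad \|g_k\|>\varepsilon,\qquad \|y_k\|\le\Lambda\|s_k\|. \tag{3.9}$$

Since $\mu_k$ is nondecreasing, (2.5) and (2.6) give $F_{k+1}(x_{k+1})\le F_k(x_k)-\delta_2\|s_k\|^2$. Also $F_k(x_k)\ge\min f-\eta$. Hence $\sum_k\|s_k\|^2<\infty$, and $s_k\to0$.

By (2.9), $y_k^Ts_k\ge\frac14\eta\lambda\|s_k\|^2$. The gradients are bounded on $D$. So the hypotheses of Lemma 3.1 hold from the beginning of the stage.

The Hessian of $h$ is uniformly continuous on $D$, and $q_k\ge\lambda\|s_k\|^2$. Therefore $s_k^T\nabla^2h(x_k)s_k=(1+o(1))q_k$. By (2.3) and (2.9),

$$\mu_k\|s_k\|\,|\nabla h(x_k)^Ts_k|\le(1+o(1))\frac{\mu_kq_k}{2\kappa}\le(1+o(1))\frac{y_k^Ts_k}{\kappa}.$$

Inequality (2.9) also gives $|\nabla F_k(x_k)^Ts_k|\le y_k^Ts_k/(1-\sigma)$. Since $g_k=\nabla F_k(x_k)+\mu_k\nabla h(x_k)$, these estimates and (3.9) yield

$$\frac{\|y_k\|\,|g_k^Ts_k|}{y_k^Ts_k}\le\frac{\Lambda\|s_k\|}{1-\sigma}+(1+o(1))\frac\Lambda\kappa.$$

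Lemma 3.1 now gives $\liminf\|g_k\|\le\chi\Lambda/\kappa=\varepsilon/2$. This contradicts (3.9). □

We can now prove the main result.

**Theorem 3.3.** *Let Assumption A hold. Then Algorithm 2.1 either stops at a stationary point or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*In the latter case, $\{x_k\}$ has a stationary accumulation point $\bar x$, and $f(x_k)\to f(\bar x)$. The same is true of the Broyden variant for every $\bar\phi\in[0,1)$.*

**Proof.** Suppose that the algorithm does not stop. By Lemma 3.2 there are infinitely many stages, and each ends with a change of $R$, $\Lambda$ or $\varepsilon$. Proposition 2.1 shows that $R$ changes finitely often. Since the iterates lie in $\Omega$, $\Lambda$ is doubled only when $\Lambda<L$, so it also changes finitely often.

Hence $\varepsilon$ changes infinitely often. Each change at least halves $\varepsilon$, and it occurs at an iterate whose gradient norm is at most the old value of $\varepsilon$. This proves $\liminf\|g_k\|=0$, and the compactness of $\Omega$ gives a stationary accumulation point $\bar x$.

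Finally, $\tau_j\to0$, so Proposition 2.2(1) implies $\limsup f(x_k)\le\liminf f(x_k)$. Thus $\{f(x_k)\}$ converges, and its limit is $f(\bar x)$. □

## 4. Superlinear convergence

A fixed term $-\delta_2\|s\|^2$ can reject the unit step near a minimizer with small curvature. In Algorithm 2.1, both this term and the weight vanish fast enough to avoid that effect. This section concerns the BFGS update (1.3).

**Assumption B.** (1) The sequence $\{x_k\}$ converges to a point $x^*$.

(2) The function $f$ is twice continuously differentiable near $x^*$, and $G=\nabla^2f(x^*)$ is positive definite.

(3) There are $L_1>0$ and $\nu\in(0,1]$ such that $\|\nabla^2f(x)-G\|\le L_1\|x-x^*\|^\nu$ for all $x$ near $x^*$.

We use two results of Byrd and Nocedal [1, Theorems 2.1 and 3.2]. They hold for arbitrary vectors $s_k$ and $y_k$, so the sign of $\alpha_k$ plays no role in them.

**Lemma 4.1.** *Let $B_0$ be symmetric positive definite, and let $B_k$ be updated by (1.3) with $y_k^Ts_k>0$.*

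(1) *Suppose that $y_k^Ts_k/\|s_k\|^2$ is bounded away from zero and $\|y_k\|^2/y_k^Ts_k$ is bounded. Then there is $\beta>0$ such that, for every $N\ge1$, at least half of the first $N$ indices satisfy $s_k^TB_ks_k\ge\beta\|s_k\|\,\|B_ks_k\|$.*

(2) *Suppose that $\sum_k\|y_k-Gs_k\|/\|s_k\|<\infty$ for a symmetric positive definite $G$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\|(B_k-G)s_k\|/\|s_k\|\to0$.*

**Theorem 4.2.** *Let Assumptions A and B hold. Then Algorithm 2.1 takes $\alpha_k=1$ and decreases $f$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

**Proof.** By Theorem 3.3, $g(x^*)=0$. By Lemma 3.2, the stage number $j$ tends to infinity with $k$. The numbers $\Lambda$ and $R$ are eventually constant, and $\varepsilon<\|g_k\|$. Hence (2.4) shows that the parameters at iteration $k$ satisfy

$$\eta\le\frac{\tau_j\varepsilon^3}{4\Lambda^2R}=o(\|g_k\|^2),\qquad \mu\kappa^2\le\frac{\tau_j\varepsilon}{R}=o(\|g_k\|),\qquad \delta_2\le\frac{\eta\kappa^2}{8}\to0. \tag{4.1}$$

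We first prove R-linear convergence. Put $\Delta_k=f(x_k)-f(x^*)$. For large $k$, the quantities $\Delta_k$, $\|g_k\|^2$ and $\|x_k-x^*\|^2$ lie within constant factors of each other. The hypotheses of Lemma 4.1(1) hold from some index on, and

$$\cos\theta_k=\frac{s_k^TB_ks_k}{\|s_k\|\,\|B_ks_k\|}.$$

So there is $\beta>0$ such that $\cos\theta_k\ge\beta$ for at least $N/2-O(1)$ of the indices $k<N$. Call these indices good.

For a large good index, Proposition 2.2(3) applies. The second inequality of (2.11) and the bound $y_k^Ts_k\le L\|s_k\|^2$ give $\|s_k\|\ge(1-\sigma)\beta\|g_k\|/(2L)$. The first inequality of (2.11) then gives

$$\Delta_{k+1}\le\Delta_k-\frac{\delta_1(1-\sigma)\beta^2}{4L}\|g_k\|^2\le\rho\Delta_k$$

for a constant $\rho\in(0,1)$. For every other large index, (2.10) and (4.1) give

$$\Delta_{k+1}\le\Delta_k+\eta\le\rho^{-1/2}\Delta_k.$$

Hence $\Delta_N=O(\rho^{N/4})$, and $\sum_k\|x_k-x^*\|^\nu<\infty$.

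By Assumption B(3), for large $k$,

$$\|y_k-Gs_k\|\le L_1\max\{\|x_k-x^*\|,\|x_{k+1}-x^*\|\}^\nu\|s_k\|.$$

Thus Lemma 4.1(2) applies. It shows that $\|d_k\|$ and $\|g_k\|$ lie within constant factors of each other, that $g_k^Td_k\le-c\|d_k\|^2$ for some $c>0$, and that $g_k+Gd_k=o(\|d_k\|)$. Taylor's theorem now gives

$$g(x_k+d_k)=o(\|d_k\|),\qquad f(x_k+d_k)-f(x_k)=\tfrac12g_k^Td_k+o(\|d_k\|^2). \tag{4.2}$$

By (2.2) and (4.1), $\mu\nabla h=o(\|d_k\|)$ uniformly on the segment $[x_k,x_k+d_k]$. Therefore

$$\begin{aligned}\nabla F(x_k)^Td_k&=g_k^Td_k+o(\|d_k\|^2),\\ F(x_k+d_k)-F(x_k)&=\tfrac12g_k^Td_k+o(\|d_k\|^2),\\ \nabla F(x_k+d_k)^Td_k&=o(\|d_k\|^2).\end{aligned}$$

Since $\delta_1<\frac12$, $\sigma>0$ and $\delta_2\to0$, the vector $s=d_k$ satisfies (2.5)–(2.7) for all large $k$. Only finitely many trial points are discarded, so $\alpha_k=1$ for all large $k$.

Finally, (4.2) gives $f(x_{k+1})<f(x_k)$ for large $k$, and $\|g_{k+1}\|=o(\|g_k\|)$. The latter relation is equivalent to $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. □

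## 5. Conclusions

The failure of the BFGS method on nonconvex functions can be removed by the choice of stepsize alone, if small increases of $f$ and negative stepsizes are allowed. For a bounded level set and a Lipschitz gradient, the unmodified method then satisfies $\liminf\|g_k\|=0$, as does the convex Broyden class with parameter bounded away from the DFP value. Under Assumption B, the BFGS method keeps its superlinear rate.

These are results in exact arithmetic, like the counterexamples that motivate them. The constant $\lambda$ in (2.1) is exponentially small in $\Lambda^2R^2/\varepsilon^2$, so the proof gives no useful complexity bound, and we make no claim about numerical performance. We have not determined whether a search restricted to positive stepsizes can give the same guarantee, or whether the lower limit in Theorem 3.3 can be replaced by a limit.
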